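\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\def\Ex{{\bf E}}
\def\Pb{{\bf P}}
\def\1{{\bf 1}}
\def\dd{{\rm d}}
\def\eps{\varepsilon}
\def\cF{{\cal F}}

\begin{document}

\title{{\bf On Uniform Inference for the Threshold of Autoregressive Models}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper constructs a confidence interval for the threshold of a two-regime TAR model of any fixed order when the coefficients, the two scales and the innovation density are unknown. The model is assumed to be uniformly stable, and the innovations are i.i.d.\ with a smooth positive density and moments of all orders. The end points are quantiles of an estimated posterior distribution whose prior is the local information about the threshold. It is shown that the coverage tends to the nominal level uniformly over fixed jumps, small jumps, kinks and all intermediate cases, provided that the sample size times the squared distance between the regimes tends to infinity. Under the same proviso, the end points and a point estimator attain the local minimax bounds of the model in which only the threshold is unknown. A simple modification has asymptotically at least the nominal coverage without the proviso. No critical value has to be simulated. In contrast, continuous positive priors give too little coverage near a kink, at all sufficiently high levels.
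\end{abstract}

\section{Introduction}

The threshold autoregressive (TAR) model of Tong \cite{To90} is one of the basic models of nonlinear time series. In many applications the threshold is the parameter of main interest. It is also the parameter for which a reliable confidence interval is hardest to obtain.

The reason is that there are three different asymptotic theories. For a fixed jump of the regression function, Chan \cite{Ch93} proved that the least squares estimator converges at rate $n$ to a functional of a compound Poisson process. The quantiles of this limit depend on the unknown parameters and on the innovation law; see Li and Ling \cite{LL12} and Gr{\o}nneberg, Hermansen and Hjort \cite{GHH26} for their approximation. For a jump which tends to zero, Hansen \cite{Ha00} obtained a Brownian limit and a pivotal likelihood ratio statistic. For a fixed jump his interval is conservative under Gaussian errors, but in general the limit of the statistic depends on the error law; see also Chen and Stengos \cite{CS26}. If the regression function has only a kink, the rate is $n^{1/2}$ when continuity is imposed (Chan and Tsay \cite{CT98}) and $n^{1/3}$ when it is not (Hidalgo, Lee and Seo \cite{HLS19}; see also \cite{HLLS23}).

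A user does not know which theory applies. The subsampling of Gonzalo and Wolf \cite{GW05} and the procedures of \cite{HLS19} are designed to allow for either a jump or a kink. To our knowledge, however, no interval has been shown to have the right asymptotic coverage uniformly over the three cases and the transitions between them.

Bayesian methods have been studied for fixed jumps. Chan and Kutoyants \cite{CK10} found the limit of the Bayesian estimator in a Gaussian TAR model with known coefficients, discussed its efficiency, and computed critical values by simulating the limit likelihood ratio. Their table has to be recomputed for each set of parameters. Chigansky and Kutoyants \cite{ChK11} treated a known non-Gaussian density. For independent data with a fixed discontinuity, Chernozhukov and Hong \cite{CH04} and Yu \cite{Yu12} showed that posterior intervals are asymptotically valid, and Yu \cite{Yu15} adapted to an unknown error density.

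The first purpose of this paper is to give a single interval which is valid in all of these cases. We measure the distance between two thresholds by the information contained in the observations that fall between them. On this scale every limit experiment of the model is invariant under shifts, whether the regimes are separated by a large jump, a small jump or a kink. The posterior distribution function at the true threshold is then asymptotically uniform, provided that the prior is flat on the same scale. The limit law never has to be identified from the data. For uniformly stable models with smooth innovation densities having all moments, this gives asymptotically exact coverage as soon as $n\delta^2\to\infty$, where $\delta$ is the distance between the regimes.

The second purpose is to show that nothing is lost. Under the same conditions the procedure is locally asymptotically minimax, with the same risk as if the coefficients, the scales and the innovation density were known. We also show that the choice of the prior matters. The continuous positive priors used in \cite{CK10} for a fixed jump do not give valid intervals near a kink.

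Several ingredients are classical. The exactness of posterior intervals in shift families goes back to Pitman \cite{Pi39}. Our prior is a threshold analogue of Jeffreys' prior; see Welch and Peers \cite{WP63} for regular models and Shemyakin \cite{Sh14} for Hellinger priors. The cubic change of time at a kink is visible in the limit found in \cite{HLS19}. The estimation of the score follows the ideas of Bickel \cite{Bi82} and Kreiss \cite{Kr87}, and the treatment of bounded $n\delta^2$ follows those of Andrews and Cheng \cite{AC12}. The likelihood ratio method is that of Ibragimov and Khasminskii \cite{IH81}.

Section 2 contains the model, the procedure and the main theorems with their proofs. Section 3 deals with ordinary priors. Section 4 covers the two-sided threshold of \cite{CK10}, and Section 5 discusses the limits of the results.

\section{Main result}

Consider the stationary process
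\begin{equation}\label{model}
X_{j+1}=\left(a_1^\top z_j+\sigma_1\eps_{j+1}\right)\1_{\{q_j\le\vartheta\}}+\left(a_2^\top z_j+\sigma_2\eps_{j+1}\right)\1_{\{q_j>\vartheta\}},
\end{equation}
observed for $j=0,\dots,n-1$. Here $z_j=(1,X_j,\dots,X_{j-p+1})^\top$ and $q_j=X_{j-d+1}$, with known $1\le d\le p$. The $\eps_j$ are i.i.d.\ with density $g=e^{\ell}$, and $\eps_{j+1}$ is independent of $\cF_j=\sigma(X_i,\,i\le j)$. The threshold lies in a known interval $\Theta=[\alpha,\beta]$. The whole parameter $\xi=(\vartheta,a_1,a_2,\sigma_1,\sigma_2,g)$ is unknown.

Fix constants $K>1$ and $K_1,K_2,\dots$, which the procedure will not use. Let $\Xi$ be the set of parameters with the following properties.
\begin{itemize}
\item[A1.] $|a_i|\le K$, $\ 1/K\le\sigma_i\le K$ and $\alpha+1/K\le\vartheta\le\beta-1/K$.
\item[A2.] $\Ex\eps=0$, $\Ex\eps^2=1$ and $\Ex|\eps|^m\le K_m$ for all $m$. Further, $\ell\in C^3$ and $|\ell^{(k)}(x)|\le K(1+|x|)^K$ for $k=0,1,2,3$.
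\item[A3.] There is a function $V$, with $|z|\le V(z)\le K|z|$, such that for every threshold in $\Theta$ the recursion \eqref{model} satisfies
$$V(z_{j+1})\le(1-1/K)V(z_j)+K(1+|\eps_{j+1}|).$$
\end{itemize}
For large constants, A2 admits the standardized normal and logistic laws and finite normal mixtures. Condition A3 holds, with a weighted maximum norm, if the absolute values of the slopes sum to less than one in each regime. For $p=1$ it holds, with a piecewise linear $V$, if the slopes satisfy $\rho_1<1$, $\rho_2<1$ and $\rho_1\rho_2<1$.

Let $y_j$ be the vector $z_j$ with the coordinate $q_j$ deleted. Write $a_i^\top z_j=b_i(q_j)^\top y_j$, where $b_i(\theta)$ is affine in $\theta$ and only its intercept varies. Put $\gamma_i(\theta)=(b_i(\theta),\ln\sigma_i)$ and
$$
\Delta(\theta)=\gamma_2(\theta)-\gamma_1(\theta)=(b(\theta),\eta),\qquad \delta^2=|a_2-a_1|^2+\eta^2,\qquad N=n\delta^2 .
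$$
Thus $\Delta(\vartheta)$ is the jump at the threshold. A kink means $\Delta(\vartheta)=0$ and $\delta>0$. If $\delta=0$, there is no threshold effect.

Let $f(\theta,y)$ be the stationary density of $(q_j,y_j)$, the constant coordinate of $y_j$ being ignored. Introduce
$$
Q(A,\eta)=\Ex\left[A\ell'(\eps)+\eta\left(1+\eps\ell'(\eps)\right)\right]^2,
$$
$$
w(\theta)=\int Q\left(\frac{b(\theta)^\top y}{\sigma_1},\eta\right)f(\theta,y)\,\dd y,\qquad v(\theta)=n\int_\vartheta^\theta w(x)\,\dd x .
$$
We call $v$ the {\it information scale}. For $p=1$ and $\sigma_1=\sigma_2$, the function $w$ is the squared gap between the two regression lines, times a positive continuous factor.

The procedure has three steps. Put $r_n=n^{-1/10}$.

\begin{enumerate}
\item The observations with $q_j\le\alpha$ belong to the first regime, and those with $q_j>\beta$ to the second. Let $\hat a_i$ and $\hat\sigma_i^2$ be the least squares estimate and the mean squared residual in these two groups. They determine $\hat b,\hat\eta,\hat\gamma_i$ and $\hat\delta$. Write $\langle\phi\rangle$ for the average of $\phi(x)$ over the standardized residuals $x$ of both groups. Then $\langle x\rangle=0$ and $\langle x^2\rangle=1$.

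\item Let $\check g$ be the Gaussian kernel density estimate of these residuals, with bandwidth $r_n$. Define $\hat\ell$, up to an irrelevant constant, by
$$
\psi(x)=\int_0^x(\ln\check g)''(t)\,\1_{\{\check g(t)>1/\ln n\}}\,\dd t,\qquad \hat\ell'(x)=\psi(x)-\langle\psi\rangle-\left(1+\langle x\psi\rangle\right)x .
$$
By construction,
\begin{equation}\label{center}
\langle\hat\ell'\rangle=0,\qquad\langle1+x\hat\ell'\rangle=0 .
\end{equation}
Put $\hat Q(A,\eta)=\langle[A\hat\ell'+\eta(1+x\hat\ell')]^2\rangle$.

\item Define the likelihood and the prior by
\begin{align*}
\ln\hat L(\theta)&=\sum_{j=0}^{n-1}\left[\hat\ell\left(\frac{X_{j+1}-\hat a_i^\top z_j}{\hat\sigma_i}\right)-\ln\hat\sigma_i\right]_{i=1+\1_{\{q_j>\theta\}}},\\
\hat w(\theta)&=\frac1{2nr_n}\sum_{j=0}^{n-1}\hat Q\left(\frac{\hat b(\theta)^\top y_j}{\hat\sigma_1},\hat\eta\right)\1_{\{|q_j-\theta|\le r_n\}} .
\end{align*}
Let $\hat\Pi_n$ be the probability measure on $\Theta$ with density proportional to $\hat w(\theta)\hat L(\theta)$. If some step is undefined, take the uniform law.
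\end{enumerate}

Let $\hat\vartheta_\tau$ be the $\tau$-quantile of $\hat\Pi_n$. For $0<\kappa<1$ our interval is
$$
I_n=\left[\hat\vartheta_{\kappa/2},\,\hat\vartheta_{1-\kappa/2}\right].
$$
Our point estimator $\tilde\vartheta_n$ is the posterior mean on the estimated information scale, that is, the smallest solution of
$$
\int_\alpha^{\tilde\vartheta_n}\hat w=\int\left(\int_\alpha^\theta\hat w\right)\hat\Pi_n(\dd\theta).
$$

Next we introduce the limit process. Call a sequence $\xi_n\in\Xi$ {\it regular} if $N\to\infty$ and one of the following holds. The index $n$ of the parameters is omitted.
\begin{itemize}
\item[(B)] $\Delta(\vartheta)\to0$.
\item[(P)] $\gamma_i(\vartheta)\to\gamma_i^*$ with $\gamma_1^*\ne\gamma_2^*$, $\ \ell\to\ell^*$ locally uniformly, $w(\vartheta)\to w^*>0$, and $f(\vartheta,y)\,\dd y\to\nu(\dd y)$ weakly.
\end{itemize}
By A1, A2 and Lemma \ref{basic} below, every sequence with $N\to\infty$ has a regular subsequence.

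In case (B) put $Z(u)=\exp\{W(u)-|u|/2\}$, where $W$ is a two-sided Wiener process. In case (P) let $p_i(x|y)=e^{-\lambda}\exp\{\ell^*(e^{-\lambda}(x-b^\top y))\}$, where $(b,\lambda)=\gamma_i^*$. Take a Poisson process of points $(t,y,x)$ with intensity $\dd t\,\nu(\dd y)\,p_i(x|y)\,\dd x/w^*$, where $i=1$ for $t\le0$ and $i=2$ for $t>0$. Put
$$
Z(u)=\prod_{0<t\le u}\frac{p_1(x|y)}{p_2(x|y)}\quad(u\ge0),\qquad Z(u)=\prod_{u<t\le0}\frac{p_2(x|y)}{p_1(x|y)}\quad(u<0).
$$
In both cases $\ln Z$ has negative drift in both directions, so $Z$ decays exponentially. Let $\Pi$ be the random probability measure with density $Z/\int Z$.

The main results are the following two theorems.

\begin{theorem}\label{T1}
Let $A_n\to\infty$, however slowly, and $\Xi_n=\{\xi\in\Xi:\ n\delta^2\ge A_n\}$.

\noindent{\rm(a)} We have
$$
\sup_{\xi\in\Xi_n}\sup_{0<\tau<1}\left|\Pb_\xi\{\vartheta\le\hat\vartheta_\tau\}-\tau\right|\to0,\qquad
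\sup_{\xi\in\Xi_n}\left|\Pb_\xi\{\vartheta\in I_n\}-(1-\kappa)\right|\to0 .
$$
{\rm(b)} Uniformly on $\Xi_n$, the length of $I_n$ is
$$
O_P\left(\min\left\{\frac1{n|\Delta(\vartheta)|^2},\ \frac1{(n\delta^2)^{1/3}}\right\}\right).
$$
{\rm(c)} Let $I_n^*=\Theta$ if $n\hat\delta^2\le A_n$, and $I_n^*=I_n$ otherwise. Then
$$
\liminf_{n\to\infty}\ \inf_{\xi\in\Xi}\Pb_\xi\{\vartheta\in I_n^*\}\ge1-\kappa ,
$$
and $\Pb_\xi\{I_n^*=I_n\}\to1$ uniformly over $n\delta^2\ge4A_n$.
\end{theorem}

Consider the losses $\rho_\tau(x)=(1-\tau)x^++\tau x^-$, $0<\tau<1$, and $\rho(x)=x^2$. Let $u_\rho$ be the $\tau$-quantile of $\Pi$ for the first, and the mean of $\Pi$ for the second.

\begin{theorem}\label{T2}
Let $\xi_n$ be a regular sequence, with information scale $v$. Let $\Ex_t$ refer to the model in which the threshold is moved to $v^{-1}(t)$ and the other parameters are unchanged. For each of these losses and for all estimators $\bar\vartheta_n$, which may use the values of the other parameters,
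\begin{equation}\label{lb}
\lim_{M\to\infty}\lim_{A\to\infty}\liminf_{n\to\infty}\ \sup_{|t|\le A}\Ex_t\min\left\{M,\rho\left(v(\bar\vartheta_n)-t\right)\right\}\ge\Ex\rho(u_\rho).
\end{equation}
The estimator $\hat\vartheta_\tau$, for the loss $\rho_\tau$, and the estimator $\tilde\vartheta_n$, for the quadratic loss, satisfy $v(\bar\vartheta_n)\Longrightarrow u_\rho$. They give equality in \eqref{lb}, also with $\limsup$ in place of $\liminf$.
\end{theorem}

For a fixed parameter with a jump, $v(\theta)\sim nw(\vartheta)(\theta-\vartheta)$ near $\vartheta$. Then $n(\tilde\vartheta_n-\vartheta)$ has the same limit as for the Bayesian estimator that knows all the other parameters. In case (B), which includes the kinks, the quadratic bound is the constant $16\zeta(3)$ of Rubin and Song \cite{RS95}.

In the proofs, $C$, $c$ and $m$ are positive constants, uniform over $\Xi$, which may change from line to line. The symbols $O_P(1)$ and $o_P(1)$ denote random variables that do not depend on $j$ or $\theta$. For a function $F$ on $\Theta$ put
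$$
\|F\|_*=\sup_{\theta\in\Theta}\frac{|F(\theta)|}{1+|v(\theta)|}.
$$

\noindent{\bf Proof of Theorem \ref{T1}.} For (a) and (b) it is enough to consider a regular sequence. Let $L(\theta)$ be the likelihood given $z_0$, computed with the true values of the other parameters. Put
$$
Z_n(\theta)=\frac{L(\theta)}{L(\vartheta)},\qquad \hat Z_n(\theta)=\frac{\hat L(\theta)}{\hat L(\vartheta)},\qquad Z^t(u)=\frac{Z(t+u)}{Z(t)} .
$$
We need to establish three facts.
\begin{enumerate}
\item For measurable functionals $\Phi\ge0$,
\begin{equation}\label{transport}
\Ex\int\Phi(Z^t)\,\Pi(\dd t)=\Ex\,\Phi(Z).
\end{equation}
\item We have
\begin{equation}\label{conv}
Z_n\le O_P(1)\,e^{-c|v|},\qquad Z_n\circ v^{-1}\Longrightarrow Z\ \text{ in }L^1\left((1+|u|)\,\dd u\right),
\end{equation}
jointly with the finite-dimensional distributions. Here $Z_n\circ v^{-1}$ is extended by zero outside $v(\Theta)$.
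\item We have
\begin{equation}\label{plug}
\left\|\ln\hat Z_n-\ln Z_n\right\|_*=o_P(1),\qquad\Big\|\,n\int_\vartheta^{\,\cdot}|\hat w-w|\,\Big\|_*=o_P(1).
\end{equation}
\end{enumerate}
Suppose that these are proved. They give $|\hat Z_n-Z_n|\le o_P(1)e^{-c|v|}$. Summing over the sets $k\le|v|<k+1$ and using the second part of \eqref{plug}, we obtain
\begin{equation}\label{tv}
n\int_\Theta(1+|v|)\left|\hat Z_n\hat w-Z_nw\right|\dd\theta=o_P(1).
\end{equation}
Since $nw\,\dd\theta=\dd v$, the image of $\hat\Pi_n$ under $v$ has the limit $\Pi$. More precisely,
$$
\hat\Pi_n[\alpha,\vartheta]\Longrightarrow\Pi(-\infty,0],
$$
and the mean and the quantiles of the image converge in distribution to those of $\Pi$. For the quantiles we use $Z>0$.

Take $\Phi(Z)=\phi(\Pi(-\infty,0])$ in \eqref{transport}. Then $\Phi(Z^t)=\phi(\Pi(-\infty,t])$, and the left side equals $\int_0^1\phi$. Hence $\Pi(-\infty,0]$ is uniform on $[0,1]$. The events $\{\vartheta<\hat\vartheta_\tau\}$ and $\{\vartheta\le\hat\vartheta_\tau\}$ lie between $\{\hat\Pi_n[\alpha,\vartheta]<\tau\}$ and $\{\hat\Pi_n[\alpha,\vartheta]\le\tau\}$. This proves (a). Part (b) follows from $v(\hat\vartheta_\tau)=O_P(1)$ and \eqref{scale} below.

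For (c), Lemma \ref{nuis} gives $\sqrt n(\hat\delta-\delta)=O_P(1)$ uniformly on $\Xi$. If $n\delta^2\le A_n/4$, then $I_n^*=\Theta$ with probability tending to one. Otherwise (a) applies, with $A_n/4$, and $I_n^*\supset I_n$. The last assertion follows in the same way. \hfill$\Box$

\medskip
The three facts are established in the following lemmas.

\begin{lemma}\label{shift}
For every $t$ we have $\Ex[Z(t)\Phi(Z^t)]=\Ex\,\Phi(Z)$. Moreover, \eqref{transport} holds.
\end{lemma}

\noindent{\bf Proof.} In case (P), $Z(t)$ is the density of the Poisson process that switches from $p_1$ to $p_2$ at $t$, with respect to the one that switches at $0$. In case (B) it is the corresponding density for a Wiener process whose drift switches from $1/2$ to $-1/2$. In both cases the new law is the shift of the old one by $t$. This gives the first identity. Since $1/\int Z=Z^t(-t)/\int Z^t$, it implies
$$
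\Ex\left[\frac{Z(t)\,\Phi(Z^t)}{\int Z}\right]=\Ex\left[\frac{Z(-t)\,\Phi(Z)}{\int Z}\right].
$$
Integrate over $t$. \hfill$\Box$

\medskip
Put $J_0=[\alpha-1,\beta+1]$. For a function $u(q,y,\eps)$ write $u_j=u(q_j,y_j,\eps_{j+1})$. We say that $u$ has {\it envelope} $\chi$ if $|u|\le(1+|y|)^m\chi(\eps)$. The norms $\|\chi\|_k$ are taken in $L^k(g)$.

\begin{lemma}\label{basic}
The following hold uniformly on $\Xi$.

\noindent{\rm(i)} The chain $z_j$ is geometrically $\beta$-mixing and has bounded moments of each order. The density $f$ is bounded below on compact sets. If the threshold is moved by $h\to0$ within $\Theta$, the stationary law changes by $o(1)$ in total variation.

\noindent{\rm(ii)} If $u$ has envelope $\chi$, then for intervals $I\subset J_0$
$$
\Ex\left(u_j\1_{\{q_j\in I\}}\,\big|\,\cF_{j-d}\right)=\int_IH_\theta(z_{j-d})\,\dd\theta,\qquad|H_\theta(z)|\le C|z|^m\|\chi\|_1 .
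$$
{\rm(iii)} For $\theta\in J_0$ we have $\int(1+|y|)^2\,|\partial_\theta f(\theta,y)|\,\dd y\le C$.

\noindent{\rm(iv)} On $\Theta$ we have $w\asymp|\Delta|^2$. With $\omega(h)=|\Delta(\vartheta)|+\delta|h|$, we have $|\Delta(\vartheta+h)|\le\omega(h)$ and
\begin{equation}\label{scale}
|v(\vartheta+h)|\asymp n|h|\,\omega(h)^2 .
\end{equation}
In particular $|h|\le C(|v(\vartheta+h)|/N)^{1/3}$, and $v(\Theta)\supset[-cN,cN]$.
\end{lemma}

\noindent{\bf Proof.} By A2, $g$ is bounded below on compact sets. Also, $(1+|x|)^mg$ has a derivative with bounded $L^1$ norm, so $g$ and its first three derivatives are bounded.

(i) Iterating A3 bounds the moments. The $p$-step transition density is a product of $p$ factors of the form $\sigma_i^{-1}g(\cdot)$, so it is bounded below on compact sets. Hence so is $f$. This bound and A3 are the minorization and drift conditions of Harris' theorem, whose constants depend only on those in the two conditions \cite{HM11}. Thus the $k$-step law started at $z$ is within $C|z|e^{-ck}$ of the stationary law in total variation, which gives the mixing.

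Now run the chains with thresholds $\vartheta$ and $\vartheta+h$ from the first stationary law, with the same innovations. They agree for $k$ steps except with probability $Ck|h|$. So the two stationary laws are within $Ck|h|+Ce^{-ck}$ of each other, for every $k$.

(ii) Given $\cF_{j-d}$, the variable $q_j=X_{j-d+1}$ has a bounded density. If $q_j\in J_0$, then $|y_j|\le C(|z_{j-d}|+\sum_{i=j-d+2}^j|\eps_i|)$. These innovations and $\eps_{j+1}$ are independent of each other and of $\cF_{j-d+1}$. The assertion follows.

(iii) Write the density of $z_j$ given $z_{j-p}$ as a product of $p$ factors. The variable $q_j$ selects the regime of $X_{j+1}$, but not of any coordinate of $z_j$. It therefore enters these factors only linearly, through the arguments of $g$. The logarithmic derivative in $q_j$ is at most $C\sum_{i=j-d+1}^j|\ell'(\eps_i)|$ in absolute value. On $\{q_j\in J_0\}$ we have $|\eps_{j-d+1}|\le C|z_{j-d}|$. Now argue as in (ii).

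(iv) Put $U=A\ell'(\eps)+\eta(1+\eps\ell'(\eps))$. Integration by parts gives $\Ex\,\eps U=-A$ and $\Ex\,\eps^2U=-2\eta$. By the Cauchy--Schwarz inequality and A2, $Q(A,\eta)\asymp A^2+\eta^2$. Parts (i) and (ii) then give $w\asymp|\Delta|^2$. Since $\Delta$ is affine, $|\int_\vartheta^{\vartheta+h}|\Delta|^2|\asymp|h|(|\Delta(\vartheta)|+|\Delta'||h|)^2$. Finally, $|\Delta'|\le\delta\le C(|\Delta(\vartheta)|+|\Delta'|)$ and $h$ is bounded. This proves \eqref{scale}. \hfill$\Box$

\medskip
Let $S[u](\theta)$ be the sum of $u_j$ over those $j$ for which $q_j\in(\vartheta\wedge\theta,\vartheta\vee\theta]$. Put $\bar S[u]=S[u]-\Ex S[u]$.

\begin{lemma}\label{max}
If $u$ has envelope $\chi$ and $J\subset J_0$ is an interval, then
\begin{equation}\label{max1}
\Ex\sup_{I\subset J}\Big|\sum_{j=0}^{n-1}\left(u_j\1_{\{q_j\in I\}}-\Ex u_j\1_{\{q_j\in I\}}\right)\Big|\le C\|\chi\|_4\sqrt{1+n|J|},
\end{equation}
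where the supremum is over intervals. Consequently, for $N\ge1$,
\begin{equation}\label{max2}
\Ex\sup_\Theta\frac{\left|\bar S[\,|\Delta|u]\right|}{(1+|v|)^{2/3}}\le C\|\chi\|_4,\qquad
\Ex\sup_\Theta\frac{n^{-1/2}\left|\bar S[u]\right|}{(1+|v|)^{2/3}}\le\frac{C\|\chi\|_4}{N^{1/6}} .
\end{equation}
\end{lemma}

\noindent{\bf Proof.} Let $\|\chi\|_4=1$. Split the centred sum into
$$
D(I)=\sum_j\left[u_j\1_{\{q_j\in I\}}-\Ex\left(u_j\1_{\{q_j\in I\}}\big|\cF_{j-d}\right)\right]
$$
and $\int_I\sum_j[H_\theta(z_{j-d})-\Ex H_\theta(z_{j-d})]\,\dd\theta$. By mixing and Davydov's covariance inequality \cite{Ri17}, the last integrand has $L^2$ norm at most $C\sqrt n$. So this part contributes at most $C|J|\sqrt n\le C\sqrt{n|J|}$.

Grouping $j$ modulo $d+1$ writes $D(I)$ as a sum of $d+1$ martingales. Rosenthal's inequality and Lemma \ref{basic}(ii), applied to $u^2$ and $u^4$, give
$$
\Ex D(I)^4\le C\left((n|I|)^2+n|I|\right).
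$$
Bisect $J$ repeatedly until the cells have length at most $1/n$. At level $k\ge1$ the maximum of $|D|$ over the $2^k$ dyadic intervals has $L^4$ norm at most $C2^{k/4}(n|J|2^{-k})^{1/2}$. These bounds sum to at most $C\sqrt{n|J|}$.

Inside a final cell $I'$ we have
$$
\sup_{I\subset I'}|D(I)|\le\sum_j\left[|u_j|\1_{\{q_j\in I'\}}+\Ex\left(|u_j|\1_{\{q_j\in I'\}}\big|\cF_{j-d}\right)\right].
$$
The right side has bounded $L^4$ norm, by the same inequality applied to $|u|$. Its maximum over the cells contributes at most $C(1+n|J|)^{1/4}$. This proves \eqref{max1}.

Next take $J=\{\theta\in\Theta:|v(\theta)|\le2^k\}$, $k\ge0$, and let $h_k$ be the largest distance from $\vartheta$ to a point of $J$. By \eqref{scale}, $nh_k\omega(h_k)^2\le C2^k$ and $h_k\le C(2^k/N)^{1/3}$. So \eqref{max1} bounds the expected suprema over $J$ of the two numerators by $C2^{k/2}$ and $C(2^k/N)^{1/6}$. Divide by $2^{2k/3}$ and sum over $k$. \hfill$\Box$

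\medskip
From now on, $B$ denotes any function of the form $C(1+|y|+|\eps|)^m$. Lemma \ref{basic} gives $\Ex S[|\Delta|^2B]\le C|v|$ and $n^{-1}\Ex S[B]\le C(|v|/N)^{1/3}$. Hence, when $N\to\infty$,
\begin{equation}\label{rem}
\left\|S[|\Delta|^2B]\right\|_*=O_P(1),\quad n^{-1}\left\|S[B]\right\|_*=o_P(1),\quad n^{-1/2}\left\|S[|\Delta|B]\right\|_*=o_P(1).
\end{equation}
The first two relations follow from \eqref{max2}. The third follows from them by the Cauchy--Schwarz inequality.

For $\gamma=(b,\lambda)$ put
$$
\Lambda_j(\gamma)=\ell\left(e^{-\lambda}(X_{j+1}-b^\top y_j)\right)-\lambda .
$$
For $q_j\in\Theta$ and bounded $\gamma$, its first three derivatives are bounded by $B_j$. If observation $j$ is in regime $i$, then
\begin{equation}\label{score}
\nabla\Lambda_j(\gamma_i(q_j))=-\left(y_j\ell'(\eps_{j+1})/\sigma_i,\ 1+\eps_{j+1}\ell'(\eps_{j+1})\right).
\end{equation}
This vector has conditional mean zero given $\cF_j$.

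\begin{lemma}\label{limit}
Along a regular sequence, \eqref{conv} holds.
\end{lemma}

\noindent{\bf Proof.} We have $\ln Z_n=S[U]$, where $U_j=\Lambda_j(\gamma_{3-i}(q_j))-\Lambda_j(\gamma_i(q_j))$ and $i$ is the true regime. By Taylor's formula and \eqref{score},
\begin{equation}\label{U}
|U_j|\le|\Delta(q_j)|B_j,\qquad\left|\Ex(U_j|\cF_j)\right|\le C|\Delta(q_j)|^2(1+|y_j|)^m .
\end{equation}

The quantity $-\Ex(U_j|\cF_j)$ is a Kullback--Leibler divergence between the two conditional densities, say $\pi_1$ and $\pi_2$. It is therefore at least $\|\sqrt{\pi_1}-\sqrt{\pi_2}\|_{L^2}^2$. For $\phi(x)=x$ and $\phi(x)=x^2$, and for bounded $y_j$, the Cauchy--Schwarz inequality gives $|\int\phi(\pi_1-\pi_2)|\le C\|\sqrt{\pi_1}-\sqrt{\pi_2}\|_{L^2}$. So for bounded $y_j$ the divergence is at least $c[(b(q_j)^\top y_j)^2+\eta^2]$. Integrating over a box on which $f\ge c$, we get $\Ex\ln Z_n\le-c|v|$. With \eqref{max2},
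$$
\ln Z_n\le-c|v|+O_P(1)(1+|v|)^{2/3}.
$$
This proves the first part of \eqref{conv}.

Regard $Z_n$ as a function of $u=v(\theta)$. Splitting an increment of $\ln Z_n$ into a martingale and its compensator, we find from \eqref{U} that
\begin{equation}\label{incr}
\Ex\left|\ln Z_n(u)-\ln Z_n(u')\right|\le C\left(|u-u'|^{1/2}+|u-u'|\right).
\end{equation}
Since $\sup Z_n=O_P(1)$, on a compact interval $Z_n$ is close in $L^1$, in probability, to its step approximation on a fine grid. The same is true of $Z$, and the tails of both are exponentially small. It remains to prove the convergence of the finite-dimensional distributions. Fix $R$, and let $h$ be the largest distance from $\vartheta$ to a point of the window $\{|v|\le R\}$. Then $h\to0$ and $nh\,\omega(h)^2\le CR$.

{\it Case} (B). Here $\omega(h)\to0$ and $\sigma_2/\sigma_1\to1$. Expand $U_j$ to the second order at the true regime:
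$$
U_j=\pm\Delta^\top\nabla\Lambda_j+\tfrac12\Delta^\top\nabla^2\Lambda_j\,\Delta+O(|\Delta|^3B_j),\qquad\Delta=\Delta(q_j).
$$
Over the window, the remainders have expected absolute sum at most $CR\,\omega(h)\to0$. The conditional variance of the linear term is $Q(b(q_j)^\top y_j/\sigma_i,\eta)$. By the information identity, the quadratic term has conditional mean $-\frac12$ times this variance.

Now sum over $q_j\in I$, where $I$ is an interval in the window. The sum of the conditional variances has mean $|v(I)|+o(1)$, where $|v(I)|$ is the length of $v(I)$. By \eqref{max1}, this sum and the sum of the quadratic terms deviate from their means by $O_P(\omega(h)^2\sqrt{1+nh})=o_P(1)$. The linear terms form martingales, which are orthogonal for disjoint intervals. The sum of their fourth moments is at most $CR\,\omega(h)^2\to0$. The martingale central limit theorem gives the limit $W(u)-|u|/2$.

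{\it Case} (P). Here $h=O(1/n)$. By Lemma \ref{basic}(iii), $v(\vartheta+x/n)\to w^*x$. Consider the points $(v(q_j),y_j,X_{j+1})$ with $q_j$ in the window. Again by Lemma \ref{basic}(iii), their mean measure converges to the Poisson intensity in the definition of $Z$. In particular the same measure $\nu$ appears on both sides of zero.

Divide time into blocks of length $\lfloor\sqrt n\rfloor$, separated by gaps of length $\lceil\ln^2n\rceil$. The expected number of points in the gaps tends to zero. For $i\ne j$, the probability that both $q_i$ and $q_j$ are in the window is at most $Ch^2$, by Lemma \ref{basic}(ii). So the expected number of pairs of points lying in a common block is $O(n^{-1/2})$. By mixing and Berbee's coupling \cite{Ri17}, the blocks may be replaced by independent copies, except on an event of probability $o(1)$. The point process therefore converges to the Poisson process. The summands $U_j$, as functions of the marks, converge locally uniformly to the continuous functions $\pm\ln(p_1/p_2)$. This gives the required limit. \hfill$\Box$

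\begin{lemma}\label{nuis}
Put $e=\hat\ell-\ell$. Along every sequence in $\Xi$, the errors of $\hat a_i$ and $\hat\sigma_i$ are $O_P(n^{-1/2})$, the coefficients of $\hat Q-Q$ are $o_P(1)$, and
\begin{equation}\label{e}
|e'(x)|+|e''(x)|\le o_P(1)(1+|x|)^m,\qquad\Big|\int e'g\Big|+\Big|\int xe'g\Big|=O_P(n^{-1/2}).
\end{equation}
\end{lemma}

\noindent{\bf Proof.} By Lemma \ref{basic}(i), with probability tending to one each of the two groups has at least $cn$ members and a design matrix with eigenvalues at least $cn$. Over each group, the sums of $z_j\eps_{j+1}$ and of $\eps_{j+1}^2-1$ are martingales of order $\sqrt n$. This gives the first assertion. It follows that the standardized residuals differ from the innovations by $O_P(n^{-1/2})(|z_j|+|\eps_{j+1}|)$.

Let $G$ be the distribution function of $\eps$, and let $G_n$ be the empirical distribution function of the innovations in the two groups. Membership of the groups is predictable. So the sum of $\1_{\{\eps_{j+1}\le t\}}-G(t)$ over the groups has variance at most $nG(t)(1-G(t))$. Hence $\int(1+|t|)^m|G_n-G|\,\dd t=O_P(n^{-1/2})$ for every $m$. Integrating by parts, we obtain
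\begin{equation}\label{emp}
\sup\Big\{\Big|\langle\phi\rangle-\int\phi g\Big|:\ |\phi'(x)|\le(1+|x|)^m\Big\}=O_P(n^{-1/2}),
\end{equation}
the supremum being over absolutely continuous $\phi$.

Apply \eqref{emp} to the kernel and its derivatives. Since the derivatives of $g$ are bounded, for $k\le2$
$$
\sup|\check g^{(k)}-g^{(k)}|=O_P(n^{-1/2}r_n^{-4})+O(r_n)=O_P(n^{-1/10}).
$$
On the set $\{\check g>1/\ln n\}$ this gives $|\psi'-\ell''|=O_P(n^{-1/10}\ln^3n)$. Outside this set $\psi'=0$ and, with probability tending to one, $g\le2/\ln n$. By A2 the last inequality forces $|x|\to\infty$ uniformly. Thus $|\psi'-\ell''|\le o_P(1)(1+|x|)^{K+1}$ almost everywhere.

Recall that $\int\ell'g=0$ and $\int x\ell'g=-1$. Then \eqref{emp} yields $\langle\psi\rangle=-\ell'(0)+o_P(1)$ and $1+\langle x\psi\rangle=o_P(1)$. This proves the first part of \eqref{e}. The second part follows from \eqref{center} and from \eqref{emp} applied to $\hat\ell'$ and $x\hat\ell'$. The assertion about $\hat Q$ follows from \eqref{emp} and the first part of \eqref{e}. \hfill$\Box$

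\begin{lemma}\label{plugin}
If $N\to\infty$, then \eqref{plug} holds.
\end{lemma}

\noindent{\bf Proof.} We consider $\theta>\vartheta$; the other side is symmetric. Define $\hat\Lambda_j$ with $\hat\ell$ in place of $\ell$, and put $E_j=\hat\Lambda_j-\Lambda_j$. The functions $\zeta_i=\hat\gamma_i-\gamma_i$ are affine in $q$, with coefficients $O_P(n^{-1/2})$. By \eqref{e}, for bounded $\gamma$ we have $|\nabla^2\hat\Lambda_j|\le O_P(1)B_j$ and $|\nabla^2E_j|\le o_P(1)B_j$.

With all functions of $q$ evaluated at $q_j$, the $j$-th term of $\ln\hat Z_n-\ln Z_n$ is
\begin{align*}
&\left[\hat\Lambda_j(\gamma_1+\zeta_1)-\hat\Lambda_j(\gamma_1)\right]-\left[\hat\Lambda_j(\gamma_2+\zeta_2)-\hat\Lambda_j(\gamma_2)\right]+\left[E_j(\gamma_1)-E_j(\gamma_2)\right]\\
&\qquad=(\zeta_1-\zeta_2)^\top\nabla\Lambda_j(\gamma_2)+(\zeta_1-\zeta_2-\Delta)^\top\nabla E_j(\gamma_2)+R_j,
\end{align*}
where
$$
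|R_j|\le B_j\left(O_P(n^{-1/2})|\Delta|+O_P(n^{-1})+o_P(1)|\Delta|^2\right).
$$
By \eqref{rem}, the sum of the $R_j$ is $o_P(1)$ in the norm $\|\cdot\|_*$. The sum of the first terms is a finite combination of processes $n^{-1/2}S[u]$, with $O_P(1)$ coefficients and with $u$ of conditional mean zero. It is $o_P(1)$ by the second part of \eqref{max2}.

For the middle terms note that
$$
\nabla E_j(\gamma_2)=-\left(y_je'(\eps_{j+1})/\sigma_2,\ \eps_{j+1}e'(\eps_{j+1})\right).
$$
Their sum is therefore a finite combination, with $O_P(1)$ coefficients, of processes $S[u\phi]$. Here $\phi(x)$ is $e'(x)$ or $xe'(x)$, and $u(q,y)$ is a nonrandom function bounded either by $C|\Delta(q)|(1+|y|)$ or by $Cn^{-1/2}(1+|y|)$.

The function $\phi$ depends on the data. To separate it from the sum, write
$$
\phi(\eps)=\int\phi g+\int\phi'(t)\,\chi_t(\eps)\,\dd t,\qquad\chi_t(\eps)=G(t)-\1_{\{\eps\le t\}} .
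$$
Then \eqref{e} gives
$$
\|S[u\phi]\|_*\le O_P(n^{-1/2})\,\|S[\,|u|\,]\|_*+o_P(1)\int(1+|t|)^m\,\|S[u\chi_t]\|_*\,\dd t .
$$
The first term is $o_P(1)$ by \eqref{rem}. The summands of $S[u\chi_t]$ have mean zero, and $\|\chi_t\|_4\le(G(t)(1-G(t)))^{1/4}$ decays faster than any power of $|t|$. By \eqref{max2}, the integral has bounded expectation. This proves the first part of \eqref{plug}.

Finally, $w=\Delta^\top{\cal M}\Delta$, where the matrix ${\cal M}(\theta)$ is formed from $\sigma_1$, the coefficients of $Q$ and $\int yy^\top f(\theta,y)\,\dd y$. In the same way $\hat w=\hat\Delta^\top\hat{\cal M}\hat\Delta$, with $\hat\Delta=\hat\gamma_2-\hat\gamma_1$ and with the integral replaced by
$$
\frac1{2nr_n}\sum_jy_jy_j^\top\1_{\{|q_j-\theta|\le r_n\}} .
$$
By \eqref{max1} with $J=J_0$ and Lemma \ref{basic}(iii), the error of this replacement is $O_P(n^{-1/2}r_n^{-1}+r_n)$, uniformly in $\theta$. So $\sup|\hat{\cal M}-{\cal M}|=o_P(1)$, and
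$$
|\hat w-w|\le o_P(1)|\Delta|^2+O_P(n^{-1/2})|\Delta|+O_P(n^{-1}).
$$
With $h=\theta-\vartheta$ this gives
$$
n\Big|\int_\vartheta^\theta|\hat w-w|\Big|\le o_P(1)|v|+O_P(1)\left(\sqrt{|v||h|}+|h|\right).
$$
Since $|h|\le C(|v|/N)^{1/3}$, the second part of \eqref{plug} follows. \hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{T2}.} Put $\rho^M=\min\{M,\rho\}$. This loss is bounded, so by Lemma \ref{basic}(i) we may give $z_0$ the same law for all $|t|\le A$. Then $Z_n(t)$, written on the scale $v$, is the exact likelihood ratio.

For a finite measure $\mu$ put ${\cal R}_M(\mu)=\inf_a\int\rho^M(a-t)\,\mu(\dd t)$. This functional is homogeneous, invariant under shifts and continuous in total variation. The maximal risk over $|t|\le A$ is at least the Bayes risk for the uniform prior, and hence at least $(2A)^{-1}\Ex_0{\cal R}_M(Z_n\1_{[-A,A]})$.

Let $\Pi^J$ be $\Pi$ conditioned on $J$. By \eqref{conv}, Fatou's lemma and Lemma \ref{shift}, the lower limit in $n$ is at least
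$$
\frac1{2A}\int_{-A}^A\Ex\left[Z(t)\,{\cal R}_M\big(\Pi^{[-A,A]}\big)\right]\dd t=\frac1{2A}\int_{-A}^A\Ex\,{\cal R}_M\big(\Pi^{[-A-t,A-t]}\big)\,\dd t .
$$
As $A\to\infty$, the right side tends to $\Ex{\cal R}_M(\Pi)$. Since $\rho(x)\to\infty$ as $|x|\to\infty$, the quantity ${\cal R}_M(\Pi)$ increases with $M$ to $\int\rho(u_\rho-t)\,\Pi(\dd t)$. By \eqref{transport}, this has expectation $\Ex\rho(u_\rho)$. This proves \eqref{lb}.

The convergence $v(\hat\vartheta_\tau)\Longrightarrow u_\rho$ was shown in the proof of Theorem \ref{T1}. By \eqref{plug}, $\hat v=n\int_\vartheta^{\,\cdot}\hat w$ satisfies $\|\hat v-v\|_*=o_P(1)$. Together with \eqref{tv}, this gives $v(\tilde\vartheta_n)=\int v\,\dd\hat\Pi_n+o_P(1)\Longrightarrow u_\rho$ for the quadratic loss.

Let $t_n\to t$. By \eqref{incr}, $Z_n(t_n)\Longrightarrow Z(t)$ jointly with these estimators. The variables $Z_n(t_n)$ are uniformly integrable, because they and their limit are nonnegative with mean one. Hence, for either estimator,
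$$
\Ex_{t_n}\rho^M\left(v(\bar\vartheta_n)-t_n\right)\longrightarrow\Ex\left[Z(t)\,\rho^M(u_\rho-t)\right]=\Ex\rho^M(u_\rho),
$$
by Lemma \ref{shift}. The convergence is thus uniform over $|t|\le A$. Let $M\to\infty$. \hfill$\Box$

\section{Ordinary priors}

For a fixed jump, any continuous positive prior is asymptotically flat on the scale $v$. Near a kink this is no longer true. The effect already appears in the one-sided model considered in \cite{CK10},
\begin{equation}\label{simple}
X_{j+1}=\rho_1X_j\1_{\{X_j\le\vartheta\}}+\rho_2X_j\1_{\{X_j>\vartheta\}}+\eps_{j+1},\qquad\eps_j\sim{\cal N}(0,1),
\end{equation}
when the threshold is allowed to be close to zero.

\begin{theorem}\label{T3}
Let $\rho_1\ne\rho_2$ be known, with $|\rho_i|<1$, and let $\alpha<0<\beta$. For every sufficiently small $\kappa>0$ there is a real number $x$ with the following property. Let $I_n^\circ$ be the equal-tailed posterior interval of level $1-\kappa$ for a continuous positive prior density on $\Theta$ and the likelihood given $X_0$. Then, for $\vartheta_n=xn^{-1/3}$,
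$$
\limsup_{n\to\infty}\Pb_{\vartheta_n}\{\vartheta_n\in I_n^\circ\}<1-\kappa .
$$
\end{theorem}

\noindent{\bf Proof.} Such a sequence is regular of type (B), and $w(\theta)=(\rho_2-\rho_1)^2\theta^2f(\theta)$. By Lemma \ref{basic}(i), (iii) and the invariance equation for $f$, we have $f(\theta)\to f_0$ as $\theta\to0$ and $n\to\infty$. Here $f_0$ is the stationary density at zero when $\vartheta=0$.

Use the coordinate $s=n\int_0^\theta w$. The true value tends to $t=(\rho_2-\rho_1)^2f_0x^3/3$. After normalization, the prior density of $s$ is bounded by $C\varpi(s)$ and converges to $\varpi(s)=|s|^{-2/3}$. This function is locally integrable. So by \eqref{conv} the posterior converges to the law with density proportional to $\varpi(s)Z(s-t)$, where $Z(u)=e^{W(u)-|u|/2}$.

The mass of this law to the left of $t$ is
$$
F_t=\frac{Y_-}{Y_-+Y_+},\qquad Y_\pm=\int_0^\infty\varpi(t\pm u)Z(\pm u)\,\dd u .
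$$
The lower limit of the probability of not covering is at least
$$
m(t)=\Pb\left\{F_t\notin[\kappa/2,1-\kappa/2]\right\}.
$$
We have to find $t$ with $m(t)>\kappa$. We first show that $m<\kappa$ near zero, and then that $m-\kappa$ has average zero.

Let $|t|\le1$ and $R\ge2$. The variables $Y_+$ and $Y_-$ are independent, and
$$
Y_+\le C_R\sup_{[0,R]}Z+(R-1)^{-2/3}\int_0^\infty Z,\qquad Y_-\ge c\inf_{[-1,0]}Z .
$$
The supremum and the reciprocal of the infimum have moments of all orders. By Dufresne's identity \cite{Du90}, $2/\int_0^\infty Z$ is standard exponential, so $\Pb\{\int_0^\infty Z>k\}\le2/k$. Therefore
$$
\Pb\{Y_+>kY_-\}\le C_Rk^{-2}+CR^{-2/3}k^{-1}.
$$
The same holds with $Y_+$ and $Y_-$ exchanged. Since $R$ is arbitrary, $\sup_{|t|\le1}m(t)=o(\kappa)$ as $\kappa\to0$. Fix $\kappa$ so small that $m<\kappa$ on $[-1,1]$.

Now give the parameter $t$ of the limit experiment the $\sigma$-finite prior $\varpi$. Let $t'$ be a conditionally independent draw from the posterior. Since $\int_s^{s+1}\varpi\asymp(1+|s|)^{-2/3}$, the posterior mass of $[t+i,t+i+1]$ is at most
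$$
\min\Big\{1,\ C(1+|i|)^{2/3}\sup_{[i,i+1]}Z\Big/\inf_{[0,1]}Z\Big\}.
$$
Bound the minimum by the fourth root of its second term, and use $\Ex\sup_{[i,i+1]}Z^{1/2}\le Ce^{-|i|/8}$ with the Cauchy--Schwarz inequality. This shows that $\sup_t\Ex_t|t'-t|\le C$.

Write ${\sf E}$ for integration with respect to the joint measure of $t$, the data and $t'$. This measure is symmetric in $t$ and $t'$. Let $D$ be the event that $t$ lies outside the posterior interval, and put $k_A(t)=e^{-|t|/A}$. Given the data and $t'$, the event $D$ has probability $\kappa$. So ${\sf E}[k_A(t')(\1_D-\kappa)]=0$, and
\begin{align*}
\Big|\int\varpi\,k_A\,(m-\kappa)\,\dd t\Big|&\le{\sf E}\left|k_A(t)-k_A(t')\right|\le\frac2A\,{\sf E}\left[k_A(t)\,|t'-t|\right]\\
&\le\frac CA\int\varpi\,k_A\,\dd t\le CA^{-2/3}.
\end{align*}
If $m\le\kappa$ everywhere, then letting $A\to\infty$ gives $m=\kappa$ almost everywhere. This contradicts $m<\kappa$ on $[-1,1]$. \hfill$\Box$

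\section{Two-sided threshold}

The main model of \cite{CK10} switches when $|X_j|$ crosses the threshold. To cover it, take $q_j=|X_{j-d+1}|$ in \eqref{model}, with $\alpha>0$. Let $y_j$ be $z_j$ with $X_{j-d+1}$ replaced by its sign. Let $b_i(\theta)$ be $a_i$ with the corresponding coordinate multiplied by $\theta$. Then again $a_i^\top z_j=b_i(q_j)^\top y_j$, with $b_i$ affine. The density $f(\theta,y)$ is now taken with respect to counting measure in the sign, and we put $J_0=[\alpha/2,\beta+1]$.

The proof of Lemma \ref{basic} applies to each sign separately. Both signs have density bounded below, so the integral of $(b^\top y)^2f$ over a box is still at least $c|b|^2$. The remaining proofs use the process only through this bound, Lemma \ref{basic} and the affine form of $\Delta$. Hence Theorems \ref{T1} and \ref{T2} hold for this model, with the same procedure.

For $p=1$, condition A3 only requires the outer slope to be less than one in absolute value. The inner regime may have a unit root or be explosive. In particular the results apply to the two-sided model of \cite{CK10} when the slopes, the variance and the innovation density are unknown.

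\section{Discussion}

Theorem \ref{T1} also provides tests. The quantity $2\min\{\hat\Pi_n[\alpha,\theta_0],\hat\Pi_n[\theta_0,\beta]\}$ is an asymptotically uniform $p$-value for the hypothesis $\vartheta=\theta_0$, uniformly on $\Xi_n$. It replaces the table of critical values.

Theorem \ref{T2} has a direct meaning for the interval. For an interval $[l,r]$ and a true value $t$,
$$
(r-l)+\frac2\kappa(l-t)^++\frac2\kappa(t-r)^+=\frac2\kappa\left[\rho_{\kappa/2}(l-t)+\rho_{1-\kappa/2}(r-t)\right].
$$
The left side is the interval score of Winkler \cite{Wi72}. The lower bounds for the two terms come from the same prior, so they add. Thus $I_n$ is locally asymptotically minimax for this score on the information scale, in the sense of \eqref{lb}. We do not claim that it has the smallest expected length among all confidence sets of its level.

The condition $n\delta^2\to\infty$ separates the cases in which the threshold can be located from the others. By \eqref{U}, the Kullback--Leibler divergence between any two thresholds, given $z_0$, is at most $Cn\delta^2$ on average. When $n\delta^2$ is of order $A_n$ or smaller, we prove for $I_n^*$ only that its asymptotic coverage is at least the nominal one.

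Three extensions are left open. The first is uniformity up to the boundary of the stability region, where the threshold diffusion mentioned in \cite{CK10} should appear. The second concerns conditional heteroscedasticity within a regime, and the third innovations with heavy tails or non-smooth densities. All the results above are asymptotic, and no simulation study is reported.

\end{document}
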